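# ON THE PRINCIPLE OF OPTIMALITY FOR MINIMAL TIME FUNCTIONS WITH NONCONVEX DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principle of optimality for a minimal time function is usually derived from the convexity of the dynamics or of its star hull. We study when uniqueness of the nearest point can replace convexity. In $\mathbb R^n$, let the dynamics be compact, and let either the dynamics or the closed target be subanalytic. We prove the principle on every open set off the target where the minimal time projection is single-valued and the function is finite and continuous. If instead the gauge of the compact dynamics is finite and differentiable off the origin, every closed target with an everywhere unique projection is convex, and the principle holds along entire rays. In infinite-dimensional separable Hilbert space, we construct a Lipschitz gauge for which the projection is unique and continuous on a ball while the principle fails throughout that ball.

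**Keywords.** Minimal time function; Nonconvex dynamics; Principle of optimality; Chebyshev set; Microsupport.

## 1. INTRODUCTION

Consider a nonempty closed *target* $\Omega$ and a nonempty bounded set of velocities $F$, the *dynamics*, in a normed space $X$. The *minimal time function* and the *minimal time projection* are
$$T(x):=\inf\{t\ge 0:(x+tF)\cap\Omega\neq\emptyset\},\qquad \Pi(x):=(x+T(x)F)\cap\Omega. \tag{1.1}$$
Nguyen and Qin [13] observed that $T$ depends on $F$ only through the *star hull* $\widehat F:=\{\alpha f: \alpha\in[0,1],\ f\in F\}$. Given $x\notin\Omega$ and $\omega\in\Pi(x)$, consider the ray
$$x(\lambda):=\omega+\lambda(x-\omega),\qquad\lambda>0. \tag{1.2}$$
One always has $T(x(\lambda))\le\lambda T(x)$. The *principle of optimality* is the equality
$$T(x(\lambda))=\lambda T(x). \tag{1.3}$$
It says that a traveller who reconsiders on the way has no reason to change course. For $\lambda\le1$, it is proved in [12] for closed bounded convex $F$, and in [13, Proposition 3.4] for closed bounded convex $\widehat F$. It underlies the propagation of subgradients along optimal segments in [13].

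If $\widehat F$ is not convex, then $T$ need not be the value function of the associated control problem [13, Example 3.1], and (1.3) can fail. In the simplest examples with continuous $T$, it fails because the ray passes a point with two nearest points. We ask whether this is the only mechanism. *If the optimal velocity is unique and depends continuously on the position, must it stay constant as one follows it, or can it drift?*

Variational analysis of $T$ has mostly concerned convex dynamics [5, 12] and sets of directions [7]. Work on nonconvex navigation, such as [6], allows changes of course and so concerns a different function. The closest results belong to approximation theory. In a finite-dimensional normed space, a set with unique nearest points satisfies (1.3) for all $\lambda>0$, and it is convex if the norm is smooth; see [11, 19] and the survey [1]. The smoothness assumption was weakened in [16] for bounded sets and recently in [8] for all sets. There are versions for asymmetric norms [17] and Bregman distances [3]. All these results in approximation theory assume a convex ball or a convex generating function.

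We obtain three answers for nonconvex $\widehat F$.

- In $\mathbb R^n$, with $F$ compact, there is no drift if $F$ or $\Omega$ is subanalytic (Theorem 3.1). The other set is arbitrary, and $T$ need only be finite and continuous on the open set considered.
- In $\mathbb R^n$, with $F$ compact and its gauge finite and differentiable off the origin, a target with an everywhere unique projection is convex and there is no drift (Theorem 3.2 and Corollary 3.2). Thus the Bunt–Motzkin theorem does not need the triangle inequality.
- In infinite-dimensional separable Hilbert space, drift can occur at every point of a ball, for a Lipschitz gauge (Theorem 3.3).

The local question in $\mathbb R^n$ remains open when neither $\widehat F$ nor $\Omega$ is subanalytic or convex.

For $C^1$ solutions of a first-order equation with a $C^2$ Hamiltonian, propagation along characteristics goes back to Pliś [14]. Here $T$ may be nonsmooth and no single Hamiltonian is available. We use instead the involutivity theorem of Kashiwara and Schapira [10], which has also been applied to $C^0$ rigidity in symplectic geometry [9].

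## 2. NOTATIONS AND DEFINITIONS

Except in Theorem 3.3, $X=\mathbb R^n$ and $F$ is compact. We write $\mathbb B(x,r)$ for a closed Euclidean ball, $\mathbb S$ for the unit sphere, and $\operatorname{cone}C:=\{tc:t\ge0,\ c\in C\}$. The *gauge* of $F$ is
$$\rho(w):=\inf\{t\ge0:w\in tF\}.$$
It is positively homogeneous and $\widehat F=\{\rho\le1\}$. By compactness, $T$ is lower semicontinuous, and whenever $T(x)<\infty$,
$$T(x)=\min_{\omega\in\Omega}\rho(\omega-x),\qquad \Pi(x)=\{\omega\in\Omega:\rho(\omega-x)=T(x)\}=(x+T(x)\widehat F)\cap\Omega .$$
We say that $F$ has a *continuous gauge* if $\rho$ is finite and continuous on $X$. Then $T$ is also finite and continuous. The target is *Chebyshev* if $\Pi(x)$ is a singleton for every $x\in X$.

An open set $W\subset X\setminus\Omega$ is a *region of uniqueness* if $T$ is finite and continuous on $W$ and $\Pi(x)=\{\pi(x)\}$ is a singleton for all $x\in W$. The map $\pi$ is then continuous, because it is locally bounded and has closed graph. So is the *optimal velocity*
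$$u(x):=\frac{\pi(x)-x}{T(x)}\in\widehat F .$$
For $x\in W$, take $\omega=\pi(x)$ in (1.2), and let $I(x)$ be the connected component of $\{\lambda>0:x(\lambda)\in W\}$ containing $1$. We say that *the principle of optimality holds on $W$* if
$$\pi(x(\lambda))=\pi(x)\qquad\text{for all }x\in W,\ \lambda\in I(x).$$
By the homogeneity of $\rho$, this is equivalent to (1.3) for the same $x$ and $\lambda$.

For subanalytic sets we refer to [4]. They include finite sets, polyhedra and all semialgebraic sets. If $F$ is compact and subanalytic, so is $\widehat F$, being the image of $[0,1]\times F$ under a polynomial map.

Let $M$ be an open subset of a Euclidean space, and identify covectors with vectors. Each bounded complex $\mathcal G$ of sheaves of real vector spaces on $M$ has a *microsupport* $SS(\mathcal G)\subset T^*M$ [10, Definition 5.1.2]. For a closed set $S\subset M$, let $\mathbf k_S$ be the constant sheaf on $S$ extended by zero, and put $SS(S):=SS(\mathbf k_S)$. This set plays the role of a normal bundle. We use only the following facts.

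**(S1)** The microsupport is closed, conic and local on $M$. The microsupport of a direct summand of $\mathcal G$ is contained in $SS(\mathcal G)$. The set $SS(S)$ contains a nonzero covector at $z$ if and only if $z$ is a boundary point of $S$ [10, §5.1 and Proposition 5.4.5].

**(S2)** $SS(S_1\times S_2)\subset SS(S_1)\times SS(S_2)$ [10, Proposition 5.4.1].

**(S3)** Let $P:M'\to M$ be smooth and proper on a closed set $Z\subset M'$. If $(z,\zeta)\in SS(RP_*\mathbf k_Z)$, then there is $y\in Z$ with $P(y)=z$ and $(y,dP(y)^{\top}\zeta)\in SS(Z)$ [10, Proposition 5.4.4].

**(S4)** (Involutivity.) If a smooth function $H$ on an open set $O\subset T^*M$ vanishes on $SS(S)\cap O$, then $SS(S)\cap O$ is a union of integral curves of the system $\dot z=\nabla_\zeta H$, $\dot\zeta=-\nabla_zH$ [10, Proposition 6.5.2 and Theorem 6.5.4].

**(S5)** If $S\subset\mathbb R^n$ is closed and subanalytic, then $SS(S)$ is contained in the union of the conormal bundles of countably many analytic submanifolds [10, Theorem 8.3.20 and Proposition 8.4.1].

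## 3. MAIN RESULTS

We first show that neither single-valuedness nor continuity can be omitted from the definition of a region of uniqueness.

**Example 3.1.** Let $F=\{(1,0),(0,1)\}$, $L=\{x\in\mathbb R^2:x_1=3\}$ and $W=\{x:x_1<3,\ |x_2|<1\}$.

(a) Let $\Omega=L\cup\{x:x_2\ge1+3|x_1-1|\}$. On $W$, the function
$$T(x)=\min\{3-x_1,\ 1+3|x_1-1|-x_2\}$$
is continuous. We have $\Pi(0,0)=\{(3,0)\}$ and $T(0,0)=3$, but $T(1,0)=1<2$. So (1.3) fails. The segment passes through $(1/2,0)$, which has two nearest points.

(b) Let $\Omega=L\cup\{(1,1)\}$. Then $\Pi$ is single-valued on $W$, but $T$ is discontinuous. Again $T(0,0)=3$ and $T(1,0)=1$.

When one of the two sets is convex, the classical fixed point argument of [11, 19] applies. We need it below for convex targets.

**Proposition 3.1.** *If $\widehat F$ or $\Omega$ is convex, then the principle of optimality holds on every region of uniqueness $W$.*

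*Proof.* Let $x\in W$ and $\omega=\pi(x)$. If $\widehat F$ is convex, then $\omega\in\Pi(x(\lambda))$ for $\lambda\le1$ by [13, Proposition 3.4]. If $\Omega$ is convex, the same holds for $\lambda\ge1$, since for every $\omega'\in\Omega$,
$$\rho(\omega'-x(\lambda))=\lambda\rho\big(\omega+\lambda^{-1}(\omega'-\omega)-x\big)\ge\lambda T(x).$$
Call these values of $\lambda$ admissible.

Fix $\mathbb B(x,r)\subset W$ and let $\mu$ be close to $1$. If $\mu$ is admissible, then $\pi(x(\mu))=\omega$. Otherwise $1/\mu$ is admissible. By Brouwer's theorem, the map $y\mapsto\mu x+(1-\mu)\pi(y)$ has a fixed point $y\in\mathbb B(x,r)$. Then $x=y(1/\mu)$, so $\pi(y)=\omega$ and $y=x(\mu)$. Hence $\pi(x(\mu))=\omega$ in both cases.

Applying this at each point of the ray shows that $\{\lambda\in I(x):\pi(x(\lambda))=\omega\}$ is open. It is also closed in $I(x)$, so it equals $I(x)$. $\square$

We now drop convexity. Fix a region of uniqueness $W$ and put
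$$M:=W\times(0,\infty),\qquad E:=\{(x,t)\in M:T(x)\le t\}.$$
Let $\Lambda$ be the set of points $(x,t;\xi,\tau)\in SS(E)$ with $(\xi,\tau)\ne0$.

**Lemma 3.1.** *For each $x\in W$, the set $\Lambda$ contains a point over $(x,T(x))$. Every $(x,t;\xi,\tau)\in\Lambda$ satisfies $t=T(x)$, $\xi\ne0$ and*
$$(\pi(x),\xi)\in SS(\Omega),\qquad(u(x),-\xi)\in SS(\widehat F),\qquad\tau=\langle\xi,u(x)\rangle. \tag{3.1}$$

*Proof.* The boundary of $E$ in $M$ is the graph of $T$. So (S1) gives the first assertion and the equality $t=T(x)$.

Define $P(\omega,v,t):=(\omega-tv,t)$, and put
$$M':=P^{-1}(M),\qquad Z:=M'\cap(\Omega\times\widehat F\times\mathbb R).$$
Since $\widehat F$ is compact, $P:M'\to M$ is proper on $Z$. Moreover $P(Z)=E$. The map
$$s(x,t):=\big(\pi(x),\ t^{-1}(\pi(x)-x),\ t\big)$$
is a continuous section of $P:Z\to E$. Its image $Z'$ is closed in $Z$, and $P$ maps $Z'$ homeomorphically onto $E$. Pullback and restriction give morphisms
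$$\mathbf k_E\longrightarrow RP_*\mathbf k_Z\longrightarrow RP_*\mathbf k_{Z'}\simeq\mathbf k_E$$
whose composition is the identity. Thus $\mathbf k_E$ is a direct summand of $RP_*\mathbf k_Z$.

Let $(x,t;\xi,\tau)\in\Lambda$. By (S1) and (S3), there is $(\omega,v,t)\in Z$ with $\omega-tv=x$ at which the covector
$$dP^{\top}(\xi,\tau)=\big(\xi,\ -t\xi,\ \tau-\langle\xi,v\rangle\big)$$
belongs to $SS(Z)$. Since $t=T(x)$, uniqueness forces $\omega=\pi(x)$ and $v=u(x)$. Now (S2) yields (3.1). Finally, $\xi=0$ would imply $\tau=0$. $\square$

The next lemma supplies the Hamiltonians. It is the only place where subanalyticity is used.

**Lemma 3.2.** *Let $S\subset\mathbb R^n$ be closed and subanalytic. The closed set*
$$N:=\{(y,\xi)\in\mathbb R^n\times\mathbb S:\ (y,\xi)\in SS(S)\text{ or }(y,-\xi)\in SS(S)\}$$
*is covered by countably many compact sets $N_j\subset\mathbb R^n\times\mathbb S$ with the following property. For each $(y_0,\xi_0)\in N_j$, there is a smooth function $h$ on $(\mathbb R^n\setminus\{0\})\times\mathbb R$, positively homogeneous of degree one, such that*
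$$\begin{aligned}&h(\xi,\langle\xi,y\rangle)=0\quad\text{for all }(y,\xi)\in N_j\text{ near }(y_0,\xi_0),\\ &\nabla h(\xi_0,\langle\xi_0,y_0\rangle)=(-y_0,1).\end{aligned} \tag{3.2}$$

*Proof.* By (S5), $N$ is covered by countably many analytic submanifolds of $\mathbb R^n\times\mathbb S$ on which the form $\langle\xi,dy\rangle$ vanishes. Put
$$g(y,\xi):=(\xi,\langle\xi,y\rangle)\in\mathbb S\times\mathbb R.$$

Each of these manifolds is covered by countably many analytic submanifolds on which the restriction of $g$ has constant rank. Indeed, on a connected coordinate patch, the rank is maximal outside the zero set of an analytic function $\varphi\not\equiv0$. That zero set is covered by the countably many hypersurfaces $\{\partial^\alpha\varphi=0,\ \nabla\partial^\alpha\varphi\ne0\}$, and we conclude by induction on the dimension.

By the constant rank theorem, we can therefore cover $N$ by countably many compact sets $N_j\subset V_j$. Here $V_j$ is a manifold on which $\langle\xi,dy\rangle=0$, and $g$ maps $V_j$ submersively onto an embedded submanifold $Q_j$ of $\mathbb S\times\mathbb R$.

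Fix $(y_0,\xi_0)\in N_j$. Put $g_0:=g(y_0,\xi_0)$ and $\ell(\xi,c):=c-\langle y_0,\xi\rangle$. On the tangent space of $V_j$ at $(y_0,\xi_0)$, we have $\ell\circ dg=\langle\xi_0,dy\rangle=0$. So $\ell$ vanishes on $T_{g_0}Q_j$. Hence there is a smooth function $h_0$ on $\mathbb S\times\mathbb R$ which vanishes on $Q_j$ near $g_0$ and whose differential at $g_0$ is the restriction of $\ell$.

Set $h(\xi,c):=\|\xi\|\,h_0(\xi/\|\xi\|,c/\|\xi\|)$. The forms $dh(g_0)$ and $\ell$ agree on $T_{g_0}(\mathbb S\times\mathbb R)$, and both vanish on the transversal vector $g_0$. Thus they are equal. $\square$

**Theorem 3.1.** *Let $F\subset\mathbb R^n$ be compact and let $\Omega\subset\mathbb R^n$ be closed. Assume that $F$ or $\Omega$ is subanalytic. Then the principle of optimality holds on every region of uniqueness $W$. That is,*
$$\pi(x(\lambda))=\pi(x)\quad\text{and}\quad T(x(\lambda))=\lambda T(x)\qquad\text{for all }x\in W,\ \lambda\in I(x).$$

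*Proof.* For $p=(x,t;\xi,\tau)\in\Lambda$ and $\lambda\in I(x)$, put
$$p(\lambda):=(x(\lambda),\lambda t;\xi,\tau).$$
If $p(\lambda)\in\Lambda$, then $T(x(\lambda))=\lambda T(x)$ by Lemma 3.1. Consequently,
$$\pi(x(\lambda))=\pi(x),\qquad u(x(\lambda))=u(x). \tag{3.3}$$
Call $p$ *good* if $p(\lambda)\in\Lambda$ for all $\lambda\in I(x)$, and let $\mathcal B$ be the set of the remaining points of $\Lambda$. By the first assertion of Lemma 3.1, it suffices to prove that $\mathcal B=\emptyset$.

*Step 1. The set $\mathcal B$ is open in $\Lambda$.* Let good points $p_k$, lying over $(x_k,t_k)$, converge to $p\in\Lambda$, and let $\lambda\in I(x)$. The segment from $x$ to $x(\lambda)$ is a compact subset of $W$, and $\pi$ is continuous. So $\lambda\in I(x_k)$ for large $k$, and $p_k(\lambda)\to p(\lambda)$. Since $SS(E)$ is closed, $p(\lambda)\in\Lambda$. Thus $p$ is good.

Note also that if $p\in\mathcal B$, $\lambda\in I(x)$ and $p(\lambda)\in\Lambda$, then $p(\lambda)\in\mathcal B$. Indeed, by (3.3), the points $p$ and $p(\lambda)$ define the same segment in $W$.

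*Step 2. Choice of one piece $N_j$.* If $F$ is subanalytic, put
$$S:=\widehat F,\qquad y(p):=u(x),\qquad c(p):=\tau.$$
Otherwise put
$$S:=\Omega,\qquad y(p):=\pi(x),\qquad c(p):=\langle\xi,x\rangle+t\tau.$$
In both cases, (3.1) gives $c(p)=\langle\xi,y(p)\rangle$ on $\Lambda$. It also shows that the continuous map
$$\kappa(p):=(y(p),\ \xi/\|\xi\|)$$
sends $\Lambda$ into the set $N$ of Lemma 3.2. By (3.3), $\kappa(p(\lambda))=\kappa(p)$ whenever $p(\lambda)\in\Lambda$.

Suppose that $\mathcal B\ne\emptyset$, and let $R\subset N$ be the closure of $\kappa(\mathcal B)$. By Baire's theorem, there are an open set $U$ and an index $j$ such that
$$\emptyset\ne U\cap R\subset N_j.$$
Since $\kappa(\mathcal B)$ is dense in $R$, we can choose $p\in\mathcal B$ with $\kappa(p)\in U$.

*Step 3. Propagation.* For this $p$, the set $J:=\{\lambda\in I(x):p(\lambda)\in\Lambda\}$ is closed in $I(x)$ and contains $1$. We show that it is open.

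Let $\lambda\in J$ and write $q:=p(\lambda)=(x_0,t_0;\xi_0,\tau_0)$. Then $q\in\mathcal B$ and $\kappa(q)=\kappa(p)\in U$. By Step 1, every point of $\Lambda$ close to $q$ lies in $\mathcal B$, so $\kappa$ maps it into $U\cap R\subset N_j$. Let $h$ be given by Lemma 3.2 at $\kappa(q)$. By (3.2) and homogeneity, the smooth function $H:=h(\xi,c)$ vanishes on $SS(E)$ near $q$. By (S4), the integral curve of $H$ through $q$ stays in $\Lambda$ for a short time in both directions. We compute this curve.

If $S=\widehat F$, then $H=h(\xi,\tau)$. So $(\xi,\tau)$ is constant along the curve, and $(\dot x,\dot t)=(-u(x_0),1)$. The curve is $s\mapsto q(1+s/t_0)$.

If $S=\Omega$, then $H=h(\xi,\langle\xi,x\rangle+t\tau)$. Put $\omega:=\pi(x_0)$ and consider
$$s\longmapsto\big(\omega+e^s(x_0-\omega),\ e^st_0;\ e^{-s}\xi_0,\ e^{-s}\tau_0\big). \tag{3.4}$$
Along (3.4) we have $(\xi,c)=e^{-s}(\xi_0,\langle\xi_0,\omega\rangle)$, so $\nabla h=(-\omega,1)$. Hamilton's equations there read
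$$\dot x=x-\omega,\qquad\dot t=t,\qquad\dot\xi=-\xi,\qquad\dot\tau=-\tau,$$
and (3.4) solves them. Since $\Lambda$ is conic, $q(e^s)\in\Lambda$ for small $|s|$.

In both cases, $p(\lambda\mu)=q(\mu)\in\Lambda$ for all $\mu$ near $1$. Hence $J$ is open, and $J=I(x)$. This says that $p$ is good, a contradiction. $\square$

For a continuous gauge, Theorem 3.1 shows that an optimal ray remains optimal, in both directions, until it meets the closure of the set of points with several nearest points. If there are no such points, we obtain a nonconvex form of the Kolmogorov criterion.

**Corollary 3.1.** *Let $F$ have a continuous gauge. Assume that at least one of $\widehat F$ and $\Omega$ is subanalytic or convex. The following are equivalent.*

(i) *$\Omega$ is Chebyshev.*

(ii) *For all $x\notin\Omega$, $\omega\in\Pi(x)$ and $\lambda>0$, one has $\Pi(x(\lambda))=\{\omega\}$ and $T(x(\lambda))=\lambda T(x)$.*

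(iii) *For all $x\notin\Omega$ and $\omega\in\Pi(x)$, with $v:=(\omega-x)/T(x)$, one has*
$$\operatorname{cone}(\Omega-\omega)\cap\operatorname{cone}(\widehat F-v)=\{0\}.$$

*Proof.* Assume (i). Apply Theorem 3.1 or Proposition 3.1 to the dynamics $\widehat F$ and the region $W=X\setminus\Omega$. At an endpoint $\lambda\in(0,\infty)$ of $I(x)$, we would have $x(\lambda)\in\Omega$, although $T(x(\lambda))=\lambda T(x)>0$ by continuity. So $I(x)=(0,\infty)$, and (ii) holds.

Assume (ii), and let $\omega'-\omega=t(v'-v)$ with $\omega'\in\Omega$, $v'\in\widehat F$ and $t>0$. Then $\omega'\in(\omega-tv)+t\widehat F$, while $T(\omega-tv)=t$. So $\omega'\in\Pi(\omega-tv)=\{\omega\}$, which proves (iii).

Finally, if $\omega,\omega'\in\Pi(x)$, then $\omega'-\omega\in T(x)(\widehat F-v)$. So (iii) implies (i). $\square$

We turn to smooth dynamics, for which the global problem needs no subanalyticity. Let $F$ have a continuous gauge. Call $\xi\in\mathbb S$ a *smooth direction* if $\langle\xi,\cdot\rangle$ attains its maximum over $\widehat F$ at some point where $\rho$ is differentiable. A *continuous selection* is a continuous map $\pi:X\to\Omega$ with $\pi(x)\in\Pi(x)$ for all $x$. Every Chebyshev target has one.

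**Lemma 3.3.** *Let $F$ have a continuous gauge, let $\pi$ be a continuous selection, and let $\xi$ be a smooth direction. Put $G:=\{\omega\in\Omega:\langle\xi,\omega\rangle<c\}$, where $c\in\mathbb R$. Then every nonempty compact set $C\subset G$ is contractible in $G$.*

*Proof.* Let $\sigma:=\max_{\widehat F}\langle\xi,\cdot\rangle>0$ be attained at a point $v$ where $\rho$ is differentiable. We have $\rho\ge\langle\xi,\cdot\rangle/\sigma$, with equality at $v$. Hence $\rho(v)=1$ and $\nabla\rho(v)=\xi/\sigma$.

Choose $b\in X$ with $\max_C\langle\xi,\cdot\rangle<\langle\xi,b\rangle<c$, and put $x:=b-tv$. As $t\to\infty$, uniformly in $\omega\in C$,
$$\rho(\omega-x)=t\rho\big(v+t^{-1}(\omega-b)\big)=t+\sigma^{-1}\langle\xi,\omega-b\rangle+o(1).$$
Fix $t$ so large that $\rho(\omega-x)\le t$ on $C$.

For $\omega\in C$ and $\lambda\in[0,1]$, the point $y:=\omega+\lambda(x-\omega)$ satisfies $T(y)\le\rho(\omega-y)\le\lambda t$. Since $\pi(y)\in y+T(y)\widehat F$,
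$$\langle\xi,\pi(y)\rangle\le\langle\xi,y\rangle+\lambda t\sigma=(1-\lambda)\langle\xi,\omega\rangle+\lambda\langle\xi,b\rangle<c.$$
Thus $(\omega,\lambda)\mapsto\pi(y)$ is a homotopy in $G$ from the inclusion of $C$ to the constant map $\pi(x)$. $\square$

The following selection lemma is known in greater generality [18]. We include the short proof.

**Lemma 3.4.** *Let $G$ be an open subset of $\mathbb S\times\Omega$. Assume that each fiber $G_\xi$ is nonempty and that its nonempty compact subsets are contractible in it. Then there is a continuous map $g:\mathbb S\to\Omega$ with $g(\xi)\in G_\xi$ for all $\xi$.*

*Proof.* Since $G$ is open and $\mathbb S$ is compact, there is a compact set $K^0\subset G$ whose fibers are all nonempty. Suppose that a compact set $K^j\subset G$ containing $K^0$ has been constructed. For $U\subset\mathbb S$, write $K^j[U]$ for the union of its fibers over $U$.

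Each $\xi$ has a closed neighborhood $U$ with $K^j[U]\subset G_\xi$. The compact set $K^j[U]$ contracts within some compact set $C\subset G_\xi$. After shrinking $U$, we have $U\times C\subset G$. Choose finitely many such $U$ whose interiors cover $\mathbb S$, and let $K^{j+1}\supset K^j$ be the union of the corresponding sets $U\times C$.

Do this for $j=0,\dots,n-2$. Triangulate $\mathbb S$ so finely that every simplex lies in a member of each of the chosen covers. Define $g$ on the vertices with graph in $K^0$.

Suppose that $g$ is defined on the $j$-skeleton with graph in $K^j$. Let $\Delta$ be a $(j+1)$-simplex, and choose $U\supset\Delta$ from the $j$-th cover. Then $g(\partial\Delta)\subset K^j[U]$, so $g$ extends to a map $\Delta\to C$, whose graph lies in $K^{j+1}$. Induction completes the proof. $\square$

**Theorem 3.2.** *Let $F\subset\mathbb R^n$ be compact with a continuous gauge, and let the closed target $\Omega$ admit a continuous selection $\pi$. Then $\Omega$ is convex in each of the following cases.*

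(i) *Every direction is smooth. This holds, in particular, if $\rho$ is differentiable off the origin.*

(ii) *The smooth directions are dense in $\mathbb S$, and $\Omega$ is bounded.*

*Proof.* Suppose that $\Omega$ is not convex. After a translation, $0\in\operatorname{co}\Omega\setminus\Omega$. Put
$$d:=\min_{\omega\in\Omega}\|\omega\|>0,\qquad G:=\{(\xi,\omega)\in\mathbb S\times\Omega:\langle\xi,\omega\rangle<d\}.$$
The fibers of $G$ are nonempty because $0\in\operatorname{co}\Omega$.

In case (i), Lemma 3.3 gives the other hypothesis of Lemma 3.4. In case (ii), let $C\subset G_\xi$ be compact, and write $\max_C\langle\xi,\cdot\rangle=d-3\eta$ with $\eta>0$. Choose a smooth direction $\xi'$ such that $|\langle\xi-\xi',\omega\rangle|<\eta$ on $\Omega$. Then
$$C\subset\{\omega\in\Omega:\langle\xi',\omega\rangle<d-2\eta\}\subset G_\xi,$$
and Lemma 3.3 applies again.

We obtain a continuous map $g:\mathbb S\to\Omega$ with $\langle\xi,g(\xi)\rangle<d\le\|g(\xi)\|$. So $g(\xi)$ is never a nonnegative multiple of $\xi$. Therefore $(1-s)g(\xi)-s\xi$, $s\in[0,1]$, is a homotopy in $\mathbb R^n\setminus\{0\}$ from $g$ to the antipodal map.

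On the other hand, $\pi((1-s)g(\xi))$ is a homotopy in $\Omega\subset\mathbb R^n\setminus\{0\}$ from $g$ to a constant. This is impossible. $\square$

The passage from topologically trivial sections to convexity is in the spirit of Aumann's theorem [2]. For norms and Chebyshev sets, case (ii) is due to Tsar'kov [16].

**Corollary 3.2.** *Let $F\subset\mathbb R^n$ be compact, with $\rho$ finite and differentiable off the origin, and let $\Omega$ be Chebyshev.*

(i) *The set $\Omega$ is convex, and assertions (ii) and (iii) of Corollary 3.1 hold.*

(ii) *If $\rho$ is $C^1$ off the origin, then $T$ is differentiable off $\Omega$, and*
$$\nabla T(x(\lambda))=-\nabla\rho(u(x))\qquad\text{for all }x\notin\Omega,\ \lambda>0.$$

(iii) *If $\Omega$ is compact, has nonempty interior, and has a unique supporting hyperplane at each boundary point, then $\widehat F$ is convex.*

*Proof.* Assertion (i) follows from Theorem 3.2 and Corollary 3.1.

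For (ii), put $w:=\pi(x)-x$ and $w':=\pi(x+h)-x$. Then
$$\rho(w'-h)-\rho(w')\le T(x+h)-T(x)\le\rho(w-h)-\rho(w),$$
and $w'\to w$ as $h\to0$. So $\nabla T(x)=-\nabla\rho(w)=-\nabla\rho(u(x))$. By (i), $u$ is constant along the ray.

For (iii), let $\rho(v)=1$ and $x_k:=-kv$. Since $\Omega$ is bounded, $T(x_k)/k\to1$ and $u(x_k)\to v$. The point $\pi(x_k)$ lies on the boundary of $\Omega$. So $\operatorname{cone}(\Omega-\pi(x_k))$ contains an open half-space $\{\langle\xi_k,\cdot\rangle>0\}$ with $\xi_k\in\mathbb S$. By Corollary 3.1(iii),
$$\langle\xi_k,v'-u(x_k)\rangle\le0\qquad\text{for all }v'\in\widehat F.$$
Passing to a subsequence, we find $\xi\in\mathbb S$ with $\langle\xi,v\rangle=\max_{\widehat F}\langle\xi,\cdot\rangle>0$. Hence $sv\notin\operatorname{co}\widehat F$ for $s>1$. Every point outside $\widehat F$ has this form, so $\widehat F$ is convex. $\square$

Assertion (ii) is a counterpart, for smooth nonconvex dynamics, of the invariance of the subdifferential proved for a single velocity in [13, Theorem 3.6]. The next example shows that Corollary 3.2 applies to nonconvex dynamics, and that a convex target need not be Chebyshev.

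**Example 3.2.** In $\mathbb R^2$, let $F=\{\rho\le1\}$, where
$$\rho(w)=\frac{w_1^2+w_2^2}{\sqrt{4w_1^2+w_2^2}}\quad(w\ne0),\qquad\rho(0)=0.$$
The highest points of $F$ are $(\pm\sqrt{2/3},\sqrt{4/3})$. Their midpoint is not in $F$, so $\widehat F=F$ is not convex.

For fixed $w_1$, the gauge is strictly increasing in $|w_2|$. Hence the segment $\{0\}\times[-1,1]$ is Chebyshev, and
$$T(x)=\rho\big(x_1,\max\{|x_2|-1,0\}\big).$$
The segment $[-1,1]\times\{0\}$ is not Chebyshev, because $(0,-\sqrt{4/3})$ has the two nearest points $(\pm\sqrt{2/3},0)$.

We finally show that the optimal velocity can drift in infinite dimensions, even when $T$ is a quadratic polynomial. We use Schoenberg's theorem [15]: a separable Hilbert space with the metric $\|x-y\|^{1/2}$ embeds isometrically into $\ell_2$.

**Theorem 3.3.** *Let $X$ be an infinite-dimensional separable real Hilbert space, and let $e\in X$ be a unit vector. There are a closed bounded set $F=\widehat F$ with a Lipschitz gauge, a closed target $\Omega$, and a ball $D=\mathbb B(0,\delta)$ disjoint from $\Omega$, such that on $D$ the projection is a continuous single-valued map $\pi$ and*
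$$T(x)=1-\langle e,x\rangle-\|x\|^2. \tag{3.5}$$
*In particular, whenever $x$ and $x(\lambda)$ lie in $D$ and $\lambda\ne1$,*
$$T(x(\lambda))=\lambda T(x)-(1-\lambda)^2\|\pi(x)-x\|^2<\lambda T(x).$$

*Proof.* Let $\theta(x)$ be the right-hand side of (3.5). Its tangent affine function at $x$ is
$$\ell_x(z):=1+\|x\|^2-\langle e+2x,z\rangle,$$
and $\theta(z)=\ell_x(z)-\|z-x\|^2$.

Choose $\Gamma:X\to e^\perp$ with $\Gamma(0)=0$ and $\|\Gamma(x)-\Gamma(y)\|^2=\|x-y\|$. For $x$ near $0$, define
$$a(x):=25\,\Gamma(x)+\frac{1+\|x\|^2-50\langle x,\Gamma(x)\rangle}{1+2\langle e,x\rangle}\,e,\qquad v(x):=\frac{a(x)-x}{\theta(x)}.$$
Then
$$\ell_x(a(x))=0,\qquad\langle e+2x,v(x)\rangle=1,\qquad\|a(x)-a(y)\|\ge25\|x-y\|^{1/2}. \tag{3.6}$$
Both $a$ and $v$ are continuous and equal $e$ at $0$. Fix $\delta\in(0,1/2)$ so small that $0<\theta\le2$, $\|a\|\le2$ and $\|v\|\le2$ on $D$. Put $\Omega:=a(D)$. This set is closed, by the last inequality in (3.6) and the completeness of $D$.

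We claim that for $x,y\in D$, $s\ge0$ and $z:=a(y)-sv(x)$,
$$9\|x-y\|\le\|z-x\|^2,\qquad\theta(z)\le s-\tfrac49\|z-x\|^2. \tag{3.7}$$
First,
$$|\ell_x(a(y))|=|\ell_x(a(y))-\ell_y(a(y))|\le5\|x-y\|.$$
Next, put $r:=\theta(x)-s$, so that $z-x=a(y)-a(x)+rv(x)$. Taking the scalar product with $e+2x$ gives
$$r=\langle e+2x,z-x\rangle+\ell_x(a(y)).$$
Hence $|r|\le2\|z-x\|+5\|x-y\|$, and
$$25\|x-y\|^{1/2}\le\|a(y)-a(x)\|\le\|z-x\|+2|r|\le5\|z-x\|+10\|x-y\|.$$
Since $\|x-y\|\le1$, the first inequality in (3.7) follows. The second then follows from $\theta(z)=\ell_x(a(y))+s-\|z-x\|^2$.

Now define
$$\rho(w):=\inf\{s+4\|w-sv(x)\|:s\ge0,\ x\in D\},\qquad F:=\{\rho\le1\}.$$
The function $\rho$ is positively homogeneous and $4$-Lipschitz, and $\rho(w)\ge\|w\|/2$. So $F=\widehat F$ is closed and bounded, with gauge $\rho$.

Let $p,y\in D$. A competitor $(s,x)$ in the definition of $\rho(a(y)-p)$ has value $s+4h$, where $h:=\|z-p\|$ and $z=a(y)-sv(x)$. If $h>1$, this value exceeds $\theta(p)+2$. If $h\le1$, then $\theta(z)\ge\theta(p)-3h$, and (3.7) gives
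$$s+4h\ge\theta(p)+h+\tfrac49\|z-x\|^2.$$
Thus $\rho(a(y)-p)\ge\theta(p)$.

If equality holds, then along a minimizing sequence $z\to p$ and $z-x\to0$. By (3.7), also $x\to y$. So $y=p$. Conversely, the competitor $(\theta(p),p)$ shows that $\rho(a(p)-p)\le\theta(p)$.

Hence $T=\theta>0$ on $D$ and $\Pi(p)=\{a(p)\}$. The last assertion follows from $\ell_x(x(\lambda))=\lambda\theta(x)$. $\square$

**Remark 3.1.** No compact dynamics in $\mathbb R^n$, subanalytic or not, can reproduce Theorem 3.3. Suppose that (3.5) holds on a region of uniqueness containing $0$, and let $x$ range over a small ball around $0$.

Differentiating the inequality $T(x(\lambda))\le\lambda T(x)$ at $\lambda=1$ gives $\langle e+2x,u(x)\rangle=1$. For $v\in\widehat F$ within a fixed small distance of $u(x)$, the inequality $T(\pi(x)-T(x)v)\le T(x)$ gives
$$\langle e+2x,v-u(x)\rangle\le T(x)\|v-u(x)\|^2.$$
Therefore, for a fixed small $\varepsilon>0$, the point
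$$g(x):=u(x)+\varepsilon\frac{e+2x}{\|e+2x\|}$$
has $u(x)$ as its only Euclidean nearest point in $\widehat F$. So $g(x)$ determines $u(x)$ and the direction of $e+2x$, and hence it determines $x$.

Thus $g$ is continuous and injective. Its values lie in the set of points at distance exactly $\varepsilon$ from $\widehat F$, which has empty interior. This contradicts invariance of domain.
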